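# Corpus Constraints Limit Every Narrow Decoder: Tight Error Bounds for Generative Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative retrieval (GR) model is usually moved to a new corpus by masking the tokens that lead to no valid identifier. Wu et al. (SIGIR 2025) showed that this distorts even a Bayes-optimal model. If the corpus contains each possible document with probability $p$, the KL error of the first decoding step is asymptotically at least $0.05A/p$, where $A$ is an average Simpson index. Their bound is one-sided, needs a Lyapunov condition, and concerns one step of one decoder.

We determine the error from two perspectives: the *first step* and the *decoder*. (i) For the first step, we prove non-asymptotic upper and lower bounds with no Lyapunov condition. They match up to absolute constants under mild non-degeneracy conditions. In the Lyapunov regime, we replace $0.05$ by the optimal constant $(1-p)/2$. (ii) For every relevance distribution, prefix length and width $T$, we give a formula for the smallest error attainable by any adaptive decoder that sees the whole corpus and visits $T$ prefixes per depth. The formula is accurate to 4 nats. It shows that bounded error can require a width linear in the corpus size.

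## 1 Introduction

Generative retrieval answers a query by generating a document identifier (docID) one token at a time [1, 2]. In principle, one model can serve many corpora, because the corpus enters only through a mask on the next token.

**The error caused by constraints.** Wu et al. [3] isolated the cost of this mask. Their model knows the true relevance distribution on all $k^m$ identifiers, and the downstream corpus keeps each identifier independently with probability $p$. Their main result on constraints [3, Theorem B.3] bounds the first-step KL error asymptotically from below by $0.05A/p$.

**Open questions.** That theorem has no matching upper bound. Its normal approximation excludes the concentrated distributions for which the simulations in [3] show the largest errors. It also leaves open whether calibration, lookahead or backtracking can remove the error.

**Main findings.** Write $w$ for the relevance distribution.

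(i) **First step.** In Section 4.1, we show that the error is governed by
$$\mathbb E_{d\sim w}\log\frac{p+w(d\mid d_1)}{p+w(d)}.$$
The Simpson index is the linearization of this quantity.

(ii) **Decoder.** In Section 4.2, we characterize the best error at each search width. A simple importance-resampling decoder is within an absolute additive constant of it, for all distributions and prefix lengths at once.

**Contributions.** We (i) make the bound of [3] sharp and extend it to concentrated distributions, (ii) prove matching bounds for all decoders and all prefix lengths, and (iii) derive a recall bound in which constraints and beam search act together, an interaction left open in [3].

## 2 Related work

**Constrained decoding.** Local masking is known to distort the conditional distribution, and several samplers aim to correct it [4–7]. Besides [3], the closest work is that of Ye et al. [5]. They show that for each value of the valid mass $Z$, *some* model and constraint set give constrained decoding an error of $\Omega(\log(1/Z))$. They also combine rejection sampling with importance resampling, with an error bound that decays like $(1-Z)^T$ in the number of samples $T$. We evaluate the error for *each* model under a random corpus, including widths far below $1/Z$, and our lower bound covers all decoders.

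**Sampling with a limited budget.** Chatterjee and Diaconis [8] and Block and Polyanskiy [9] determine how many draws from a given proposal are needed in importance sampling and approximate rejection sampling. Botta et al. [10] study the worst-case oracle complexity of constrained generation. Our decoders may read the entire constraint set and query any prefix adaptively.

We borrow several standard tools: size-biasing along a distinguished path [11], importance resampling [12] with its usual Jensen bound, and defensive mixtures [13]. Optimality up to relabeling is familiar from distribution estimation [14].

**Beam search.** Pruning by prefix probability can discard relevant documents [15–18]. Wu et al. [3] give an unconstrained example with recall at most about one half and perfect top-1 precision. We show that with constraints, even the top-ranked document can be lost by every decoder of a given polynomial width.

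## 3 Preliminaries

**Bayes-optimal generative retrieval.** We use the model of [3]. The complete corpus is $\mathcal D=[k]^m$ with $k\ge2$. For a fixed query, the relevance distribution $w$ is positive on $\mathcal D$, as it is for any softmax model. For a prefix $x$, $w(x)$ is the total mass of the documents extending $x$, and $w(\cdot\mid x)$ is the conditional distribution. The same convention applies to other distributions on $\mathcal D$. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

**Table 1: Glossary.**

| Symbol | Description |
|---|---|
| $p\in(0,1)$ | sampling probability |
| $N=pk^m$ | expected corpus size, assumed at least 1 |
| $\lambda_t=N/k^t$ | expected number of documents under a prefix of length $t$ |
| $r=\lfloor\log_kN\rfloor$ | critical depth, so $\lambda_r\ge1>\lambda_{r+1}$ and $r<m$ |
| $w_i,\ w_*$ | probability of first token $i$, and its maximum over $i$ |
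| $A_i^2=\sum_d w(d\mid i)^2$ | Simpson index of branch $i$ |
| $A=(\sum_iw_iA_i)^2$ | the average index used in [3] |
| $\bar A=\sum_iw_iA_i^2$ | the mean index, with $\bar A\ge A$ |

**Downstream corpus and constraints.** Let $\xi_d$ be independent Bernoulli($p$) variables. Put $\mathcal D^c=\{d:\xi_d=1\}$ and $Z=\sum_dw(d)\xi_d$. The ground truth is $P(d)=w(d)\xi_d/Z$.

A prefix is *valid* if some document of $\mathcal D^c$ extends it. Constrained decoding renormalizes each next-token distribution over the valid tokens. We call its output distribution $Q$.

**Error.** As in [3], let $C$ be the event that a gold document $d\sim w$, drawn independently of the corpus, belongs to $\mathcal D^c$. Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given $C$. Then
$$\mathbb E^*F(d)=\mathbb E\sum_{d\in\mathcal D}\frac{w(d)\xi_d}{p}F(d).\tag{1}$$
We use two equivalent descriptions of $\mathbb P^*$:

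- The gold document has law $w$ and lies in the corpus. All other documents are sampled independently.
- The corpus has density $Z/p$ relative to its original law. Given the corpus, $d\sim P$.

For an output distribution $\Pi$, let $\Pi_s$ be its marginal on the first $s$ tokens, and define
$$R_s(\Pi)=\mathbb E^*\,\mathsf{KL}[P_s\,\|\,\Pi_s]=\mathbb E^*\log\frac{P(d_{\le s})}{\Pi(d_{\le s})}.$$
This is the excess log-loss on queries whose answer is in the corpus. Theorem A.5 and Corollary B.3 treat the divergence without conditioning on $C$.

**Decoders.** A decoder is a randomized algorithm that sees all of $\mathcal D^c$, adaptively requests next-token distributions at prefixes of its choice, and outputs a document. It *visits* $x$ if some request, or its output, equals or extends $x$.

A decoder has *width* $T$ if, on every input and at every depth, it visits at most $T$ prefixes in expectation. Constrained decoding has width 1. Beam search with $T$ beams, sequential Monte Carlo with $T$ particles, and any algorithm making fewer than $T$ requests have width $T$.

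A decoder could have one particular $w$ built in, so a lower bound must hide the token names. A *relabeling* $\tau$ permutes the children of each node of the prefix tree. Let $\bar R_s$ be the error when the model is $\tau w$, averaged over a uniform $\tau$. The decoder may know $w$ but not $\tau$. If a decoder treats token names symmetrically, as $Q$ and beam search with random tie-breaking do, then $\bar R_s=R_s$.

## 4 Theoretical analysis

This section presents the results and the ideas behind them. Formal statements and complete proofs are in the appendices.

### 4.1 The size of the marginal distribution mismatch

**General relevance distribution.** Define
$$L=\mathbb E_{d\sim w}\log\frac{p+w(d\mid d_1)}{p+w(d)}.$$
Theorem A.3 shows that, for every $w$,
$$\frac{\gamma(1-p)(1-w_*)}{2}\,L\;\le\;R_1(Q)\;\le\;\frac{4L}{1-w_*}.\tag{2}$$
The explicit factor $\gamma$ is at least $1/126$ when $N\ge k$, and it tends to 1 as $N/k\to\infty$. Hence $R_1(Q)=\Theta(L)$, with absolute constants, whenever $N\ge k$ and $p,w_*\le1/2$. The lower bound also holds for every recalibration that depends only on $w$ and the mask.

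If $w(d\mid d_1)\ll p$ for all $d$ and $w_*\ll1$, then $L\sim\bar A/p$. A heavier document contributes only logarithmically, and never more than $\log(1/w_{d_1})$. So the error saturates at order $\log k$, even though $A/p$ can be arbitrarily large.

**The Lyapunov regime.** Assume Lyapunov's condition uniformly over branches, with $p\le1/2$ and $w_*\to0$. Theorem A.5 shows that, with probability tending to one over the corpus,
$$\mathsf{KL}[P_1\|Q_1]\ge\Big(\frac12-o(1)\Big)\frac{(1-p)A}{p}.\tag{3}$$
For small $p$, this is ten times the bound of [3]. If no single branch dominates $\bar A$, the divergence is asymptotically *equal* to $(1-p)\bar A/(2p)$, so the constant is optimal. Some restriction on $w_*$ is necessary, since the divergence vanishes when one token takes all the mass.

**Later steps.** For uniform relevance and $N=k^r$, the first-step error decays like $k^{1-r}$. The error of the whole docID does not decay. By Corollary A.4, step $r$ alone then costs an absolute constant. This holds for every $w$ whose next-token probabilities at that step are at most $1/2$.

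### 4.2 The impact of width on every decoder

Define two quantities that do not depend on the sampled corpus:
$$\hat P(d)=\min\Big\{1,\frac{w(d)}p\Big\},\qquad \hat Q(d)=\min\Big\{w(d_{\le r}),\frac{w(d_{\le r+1})}{\lambda_{r+1}}\Big\}.$$
Let
$$\Gamma_{s,T}=\mathbb E_{d\sim w}\log_+\frac{\hat P(d)}{\max\{w(d_{\le s}),\;T\hat Q(d)\}}.$$
Our main result, Theorem B.2, states that for every $w$, every $s\in[m]$ and every integer $T\ge1$,
$$\boxed{\ \Big|\inf_{\Pi\text{ of width }T}\bar R_s(\Pi)-\Gamma_{s,T}\Big|\le4.\ }\tag{4}$$
It also gives $|R_s(Q)-\Gamma_{s,1}|\le4$ for constrained decoding itself.

The intuition is as follows. The gold document competes with a total mass of about $p$, so it deserves probability about $\hat P(d)$. Beyond the critical depth the mask forces most tokens, so one run of constrained decoding reaches it with probability about $\hat Q(d)$. Width $T$ multiplies this chance by at most about $T$. A decoder that misses the gold document can do little better than the prior $w(d_{\le s})$.

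### 4.3 The position of information as a trade-off factor

Suppose $N=k^r$, so that $\lambda_{r+1}=1/k$. Since $x\log_+(1/x)\le1/e$, replacing $\hat Q(d)$ by $w(d_{\le r})$ changes $\Gamma_{m,T}$ by at most $1/e$. The resulting expression is
$$\mathbb E_{d\sim w}\Big(\min\Big\{\log\frac1{w(d_{\le r})},\ \log\frac{w(d\mid d_{\le r})}{k^{-(m-r)}}\Big\}-\log T\Big)_+ .$$
The first entry of the minimum measures uncertainty about the first $r$ tokens. The second measures the evidence carried by the remaining tokens. The error is large exactly when both are large.

So the position of the concentration matters as well as its amount. Concentration in the first $r$ tokens lowers the error. Concentration after them is information that a narrow decoder cannot use.

## 5 Synthetic examples

We evaluate the bounds analytically on three families.

**Uniform relevance.** For $N=k\to\infty$, the first-step divergence converges in probability to $0.1147\ldots$ (Remark A.6). The lower bound in [3] is $0.05$.

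**Informative suffixes.** Let $N=k^r$ and $m\ge2r\ge2$. Let the first $r$ tokens be uniform, and give each such prefix one suffix of conditional probability $1-\varepsilon$. As $\varepsilon\to0$,
$$\Gamma_{1,T}\to\log_+\min\{k,N/T\},\qquad\Gamma_{m,T}\to\log_+(N/T).$$
For small $\varepsilon$, every decoder of width at most $N/k$ therefore has first-step error at least $\log k-4$. A uniform guess has error at most $\log k$. Bounded error on the whole docID requires width $\Omega(N)$.

**Independent tokens.** Fix $k$, and let the tokens be i.i.d. with entropy $h\log k$, where $0<h<1$. Let $N=k^r\to\infty$ and $m/r\to\alpha>1$. By the law of large numbers, in probability,
$$w(d)/p=N^{\alpha(1-h)-1+o(1)},\qquad\hat Q(d)=N^{-h+o(1)}.$$
The integrand of $\Gamma_{m,T}$ is at most $\log(1/p)=O(\log N)$. By (4), the best whole-docID error at width $\lceil N^\beta\rceil$ is therefore
$$\Big(\big(\min\{h,(\alpha-1)(1-h)\}-\beta\big)_++o(1)\Big)\log N.$$
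Suppose also that $\alpha(1-h)>1$ and $\beta<h$. By Theorem C.1, exhaustive scoring ranks the gold document first with probability tending to one, while every decoder of this width has recall tending to zero.

## 6 Limitations

The two-sided bounds (2) and (4) condition on the gold document being in the corpus. Without this conditioning, we prove only Theorem A.5, Remark A.6 and the lower bound of Corollary B.3.

The additive constant in (4) is not optimized, and (4) does not resolve small errors. The factor $\gamma$ is loose when $N$ is close to $k$.

We keep the independent corpus sampling of [3]. We also assume that relevance is accessed only through next-token distributions, which excludes systems with a separate document scorer, such as [16]. We report no experiments.

## 7 Conclusion

We have determined the first-step error of constrained decoding up to constant factors, and its exact constant in the Lyapunov regime. We have also determined, within 4 nats, the best error of any decoder of a given width. Width $T$ saves at most $\log T+O(1)$ nats over plain constrained decoding. Larger gains require changing the docIDs, adapting the model to the corpus, or adding another source of relevance scores.

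---

## Appendix A: Bounds on the KL divergence at the first step

Assume $m\ge2$, and index documents by a first token $i\in[k]$ and a suffix $j\in[n]$, where $n=k^{m-1}$. Put
$$u_{ij}=w(ij)/w_i,\quad z_{ij}=u_{ij}/p,\quad X_i=\sum_jz_{ij}\xi_{ij},\quad V_i=\mathbb I[X_i>0].$$
Then $\mathbb EX_i=1$. With $\bar X=\sum_iw_iX_i=Z/p$ and $M=\sum_iw_iV_i$, we have $P(i)=w_iX_i/\bar X$ and $Q(i)=w_iV_i/M$.

Let $\phi(x)=x\log x-x+1$, so that $0\le\phi(x)\le(x-1)^2$. On a nonempty corpus,
$$\mathsf{KL}[P_1\|Q_1]=\frac{\sum_iw_i\phi(X_i)-\phi(\bar X)}{\bar X}+\log M.\tag{5}$$

Define
$$v_h=1-(1-p)^h,\qquad v=v_n,\qquad\gamma=\max_{h\in[n]}(1-h/n)\,v_h^4.$$
If $\lambda_1=np\ge1$, the choice $h=\lceil n/2\rceil$ gives $\gamma\ge(1-e^{-1/2})^4/3>1/126$. As $\lambda_1\to\infty$, the choice $h=\lceil n/\sqrt{\lambda_1}\rceil$ gives $\gamma\to1$.

**Lemma A.1 (Convex functions of Bernoulli sums).** *Let $f\in C^2(0,\infty)$, with $f''$ nonnegative, nonincreasing and convex. Put*
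$$D(c,z)=f(c+z)-f(c)-zf'(c)=\int_0^z(z-t)f''(c+t)\,dt.$$
*If $S=b+\sum_j\alpha_j\xi_j$ with $b,\alpha_j>0$, and $\mu=\mathbb ES$, then*
$$\mathbb Ef(S)\ge f(\mu)+p(1-p)\sum_jD(\mu,\alpha_j).$$

*Proof.* Let $g(y)=\int_0^1f'(\mu+t(y-\mu))\,dt$. Then $f(y)-f(\mu)=(y-\mu)g(y)$, and $g'$ is nonincreasing and convex. With $S_j=S-\alpha_j\xi_j$,
$$\mathbb Ef(S)-f(\mu)=\sum_j\alpha_j\mathbb E[(\xi_j-p)g(S)]=p(1-p)\sum_j\alpha_j\mathbb E[g(S_j+\alpha_j)-g(S_j)].$$
The map $y\mapsto g(y+\alpha_j)-g(y)$ is convex and nonincreasing, and $\mathbb ES_j\le\mu$. By Jensen's inequality, the last expectation is at least $g(\mu+\alpha_j)-g(\mu)=D(\mu,\alpha_j)/\alpha_j$. ∎

For $a\in(0,1]$, we apply this to
$$f_a(y)=y\log\frac{y}{1-a+ay}-(1-a)(y-1),\qquad f_a''(y)=\frac{(1-a)^2}{y(1-a+ay)^2}.$$
We have $f_a(1)=f_a'(1)=0$, so $f_a\ge0$. The function $f_a''$ satisfies the hypotheses of Lemma A.1. Moreover, $f_a''(y/\kappa)\ge\kappa^3f_a''(y)$ for $0<\kappa\le1$.

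**Lemma A.2 (One valid branch).** *Fix a branch and omit its index. Let $Y$ have the law of $vX$ given $X>0$, so that $\mathbb EY=1$. For $a\in(0,1)$,*
$$v^2\,\mathbb Ef_a(Y)\ge\frac{\gamma(1-p)(1-a)}2\sum_ju_j\log\frac{1+z_j}{1+az_j}.$$

*Proof.* Let $h$ attain the maximum in $\gamma$, and let $H$ consist of the $h$ lightest documents of the branch. Let $E$ be the event that some document of $H$ is sampled. Given $X>0$, it has probability $\kappa=v_h/v$. Hence $\mathbb Ef_a(Y)\ge\kappa\,\mathbb E[f_a(vX)\mid E]$.

On $E$, condition on $(\xi_j)_{j\in H}$ and apply Lemma A.1 to the remaining variables. The conditional mean $\mu$ of $vX$ satisfies
$$\mathbb E[\mu\mid E]=\frac{v}{v_h}\sum_{j\in H}u_j+v\sum_{j\notin H}u_j\le\frac1\kappa.$$
Since $D(c,z)$ is convex and nonincreasing in $c$,
$$\mathbb E[f_a(vX)\mid E]\ge p(1-p)\sum_{j\notin H}D(1/\kappa,vz_j).$$
Next, $1/\kappa+vt\le(1+t)/\kappa$ for $t\ge0$, so
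$$D(1/\kappa,vz)=v^2\int_0^z(z-t)f_a''(1/\kappa+vt)\,dt\ge v^2\kappa^3f_a(1+z).$$
Because $f_a(1+z)$ increases in $z$, the indices outside $H$ carry at least a fraction $1-h/n$ of $\sum_jf_a(1+z_j)$. Combining these bounds and using $v\kappa=v_h$ gives
$$v^2\,\mathbb Ef_a(Y)\ge\gamma\,p(1-p)\sum_jf_a(1+z_j).$$
Finally, put $\eta=(1+z)/(1+az)>1$. The inequality $\log\eta\ge2(\eta-1)/(\eta+1)$ gives
$$f_a(1+z)=(1-a)z\Big(\frac{\eta\log\eta}{\eta-1}-1\Big)\ge\frac{(1-a)z}2\log\eta.$$
Since $pz_j=u_j$, the claim follows. ∎

**Theorem A.3 (General relevance distribution).** *Inequality (2) holds for every $w$ and $p$. Moreover, $Q_1$ minimizes $R_1$ among all first-token predictions that depend only on $w$ and the mask $V=(V_1,\dots,V_k)$.*

*Proof.* **Optimality.** We have $\mathbb E[X_i\mid V]=V_i/v$. By (1), $\mathbb P^*[d_1=i\mid V]=Q(i)$. So any such prediction $\Pi$ satisfies $R_1(\Pi)-R_1(Q)=\mathbb E^*\mathsf{KL}[Q_1\|\Pi_1]\ge0$.

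**Lower bound.** By (1),
$$R_1(Q)=\sum_iw_i\,\mathbb E[X_i\log(X_iM/\bar X)].$$
Fix $i$ and put $M_i=\sum_{l\ne i}w_lV_l$. Given $X_i$ and $V$, the mean of $\bar X$ is $w_iX_i+M_i/v$. Let $Y_i$ be as in Lemma A.2, independent of $M_i$, and put $a=w_i/(w_i+M_i)$. Jensen's inequality and $\mathbb EY_i=1$ give
$$\mathbb E\Big[X_i\log\frac{X_iM}{\bar X}\Big]\ge\mathbb E\Big[Y_i\log\frac{Y_i(w_i+M_i)}{w_iY_i+M_i}\Big]=\mathbb Ef_a(Y_i).$$
Since $M_i\le1-w_i$,
$$f_a''(y)=\frac{M_i^2}{y(M_i+w_iy)^2}\ge\frac{M_i^2}{(1-w_i)^2}f_{w_i}''(y).$$
Integrating twice from 1 gives the same comparison between $f_a$ and $f_{w_i}$. Also $\mathbb EM_i^2\ge v^2(1-w_i)^2$. Thus $\mathbb Ef_a(Y_i)\ge v^2\,\mathbb Ef_{w_i}(Y_i)$.

Now apply Lemma A.2 and sum over $i$. This proves the lower bound, because for $d=ij$,
$$\eta_{ij}:=\frac{1+z_{ij}}{1+w_iz_{ij}}=\frac{p+w(d\mid d_1)}{p+w(d)}.$$

**Upper bound.** For $x\in[0,\infty)^k$, let $F(x)=\sum_iw_ix_i\log(x_i/\bar x)$, where $\bar x=\sum_iw_ix_i$. Since $M\le1$, we have $R_1(Q)\le\mathbb EF(X)$. The log-sum inequality shows that $F$ is subadditive. In addition,
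$$F(x)\le\sum_iw_i\phi(x_i),\qquad F(x)\le\sum_iw_ix_i\log(1/w_i).$$

Call a document *light* if $z_{ij}\le1/w_i$ and *heavy* otherwise. Split $X=X'+X''$ into its light and heavy parts. By Jensen's inequality,
$$\mathbb E[X_i'\log X_i']=\sum_{j\text{ light}}u_{ij}\,\mathbb E[\log X_i'\mid\xi_{ij}=1]\le\sum_{j\text{ light}}u_{ij}\log(1+z_{ij}).$$
Also $1-\mathbb EX_i'=\sum_{j\text{ heavy}}u_{ij}$. Apply the first bound on $F$ to $X'$ and the second to $X''$:
$$R_1(Q)\le\sum_{\text{light}}w(ij)\log(1+z_{ij})+\sum_{\text{heavy}}w(ij)\big(1+\log(1/w_i)\big).$$
Put $\zeta_{ij}=\min\{z_{ij},1/w_i\}$. Since $1+\log x\le2\log(1+x)$, the right side is at most $2\sum_{ij}w(ij)\log(1+\zeta_{ij})$.

Lastly, $\eta_{ij}\ge1+(1-w_i)\zeta_{ij}/2$. By concavity, $\log\eta_{ij}\ge\frac{1-w_i}2\log(1+\zeta_{ij})$, which proves the upper bound. ∎

**Corollary A.4 (The critical step).** *Suppose $N\ge k$ and all next-token probabilities at step $r$ are at most $b$. With $R_0=0$,*
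$$R_m(Q)\ge R_r(Q)-R_{r-1}(Q)\ge\frac{(1-p)(1-b)^2}{252\,(1+\lambda_r)}.$$

*Proof.* We have $\log\eta_{ij}\ge1-1/\eta_{ij}=(1-w_i)u_{ij}/(p+u_{ij})$. By Cauchy–Schwarz, $\sum_ju_{ij}^2/(p+u_{ij})\ge1/(1+np)$. Hence $L\ge(1-w_*)/(1+np)$.

Under $\mathbb P^*$ and given $d_{<r}=x$, the subtree at $x$ is an instance of the same model with distribution $w(\cdot\mid x)$ and $np=\lambda_r\ge1$. The difference $R_r(Q)-R_{r-1}(Q)$ is the average first-step error of these instances. Apply (2) to each of them. The first inequality is data processing. ∎

Let $\sigma_i^2=\operatorname{Var}X_i=(1-p)A_i^2/p$, and let $\sigma^2=\sum_iw_i\sigma_i^2=(1-p)\bar A/p$.

**Theorem A.5 (Optimal constant in the Lyapunov regime).** *Consider a sequence of instances with $p\le1/2$ and $w_*\to0$. Suppose that, for a fixed $\delta>0$,*
$$\max_i\ \sigma_i^{-2-\delta}\sum_j\mathbb E|z_{ij}(\xi_{ij}-p)|^{2+\delta}\to0.$$
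*Then the following hold under the original law of the corpus.*

1. *Inequality (3) holds with probability tending to one.*
2. *If $\max_iw_iA_i^2=o(\bar A)$, then $\mathsf{KL}[P_1\|Q_1]/\sigma^2\to1/2$ in probability.*

*Proof.* For any choice of branch along the sequence, Lyapunov's central limit theorem gives $G_i=(X_i-1)/\sigma_i\Rightarrow\mathcal N(0,1)$. Since $G_i\ge-1/\sigma_i$, this forces $\max_i\sigma_i\to0$. Since $\mathbb EG_i^2=1$ equals the second moment of the limit, the variables $G_i^2$ are uniformly integrable.

Put $\Phi_i=\phi(X_i)/\sigma_i^2\in[0,G_i^2]$. A Taylor expansion gives $\Phi_i\Rightarrow\chi_1^2/2$, and hence $\max_i|\mathbb E\Phi_i-1/2|\to0$. The $\Phi_i$ are independent, so truncation and Chebyshev's inequality give
$$\sum_ic_i\Phi_i\to\tfrac12\ \text{ in probability, for probability vectors } c\text{ with }\max_ic_i\to0.\tag{6}$$

We next control the other terms in (5). First, $\mathbb E\phi(\bar X)\le\operatorname{Var}\bar X\le w_*\sigma^2$, and so $\bar X\to1$ in probability. Second, $A_i^2\ge1/n$ gives $\sigma^2\ge1/(2\lambda_1)$. Thus $\lambda_1\to\infty$ and $\mathbb E[1-M]\le e^{-\lambda_1}=o(\sigma^2)$. Therefore
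$$\mathsf{KL}[P_1\|Q_1]=\sum_iw_i\sigma_i^2\Phi_i+o_{\mathbb P}(\sigma^2).\tag{7}$$
Part 2 follows from (6) with $c_i=w_i\sigma_i^2/\sigma^2$.

For part 1, put $\rho=\sum_iw_i\sigma_i\le\sigma$, so that $\rho^2=(1-p)A/p$. By passing to subsequences, we may assume that $\rho/\sigma$ converges.

If the limit is positive, then $\max_iw_i\sigma_i\le\sqrt{w_*}\,\sigma=o(\rho)$. Cauchy–Schwarz and (6) give
$$\sum_iw_i\sigma_i^2\Phi_i\ge\frac{(\sum_iw_i\sigma_i\Phi_i)^2}{\sum_iw_i\Phi_i}=\big(\tfrac12+o_{\mathbb P}(1)\big)\rho^2,$$
and (7) finishes this case.

If the limit is zero, take $c_i=w_i\sigma_i^2/\sigma^2$. Markov's inequality, applied to $\sum_ic_i\mathbb I[\Phi_i<\varepsilon]$, gives
$$\mathbb P\Big[\sum_ic_i\Phi_i<\varepsilon/2\Big]\le2\max_i\mathbb P[\Phi_i<\varepsilon]\to2\,\mathbb P[\chi_1^2<2\varepsilon].$$
Since $\varepsilon>0$ is arbitrary, (7) shows that $\mathsf{KL}[P_1\|Q_1]/\rho^2\to\infty$ in probability. ∎

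**Remark A.6 (Uniform relevance).** Let $w$ be uniform, with $k\to\infty$ and $p\to0$. If $\lambda_1\to\infty$, then $L\sim1/\lambda_1$ and $R_1(Q)\le\mathbb E\phi(X_1)\sim1/(2\lambda_1)$. So the constant $1/2$ in (2) is also optimal.

If $\lambda_1=\lambda$ is fixed, let $J$ be Poisson with mean $\lambda$. By (5) and the law of large numbers, the divergence converges in probability to $\mathbb E\phi(J/\lambda)+\log(1-e^{-\lambda})$. At $\lambda=1$, this equals $0.1147\ldots$

## Appendix B: The best error at a given width

Fix a decoder of width $T$, with output $o$ and output distribution $\Pi$. Let $W=\tau w$ be the randomly relabeled model. Under $\mathbb P$, the model $W$, the corpus and the decoder's random seed are independent. Define $\mathbb P^*$ by (1) with $W$ in place of $w$. In the lower bounds, $P$, $\hat P$ and $\hat Q$ also refer to $W$. Relabeling does not change $\Gamma_{s,T}$.

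For a prefix $x$ of length $t$, let $N_x$ be the number of corpus documents extending $x$, and put
$$B(x)=W(x)N_x/\lambda_t.$$
For a prefix $y$ of length $s<t$, let $B_t(y)$ be the sum of $B(x)$ over its extensions $x$ of length $t$. If $s\ge t$, put $B_t(y)=0$.

The first description of $\mathbb P^*$ gives
$$\mathbb E^*[B(d_{\le t})\mid W,d]\le W(d_{\le t})\Big(1+\frac1{\lambda_t}\Big),\qquad\mathbb E^*[B_t(d_{\le s})\mid W,d]\le W(d_{\le s})+\frac{W(d_{\le t})}{\lambda_t}.\tag{8}$$

**Lemma B.1 (Visiting the gold branch).** *For $0\le t\le m$,*
$$\mathbb E^*\,\frac{\mathbb I[d_{\le t}\text{ is visited}]}{B(d_{\le t})}\le T.\tag{9}$$
*Moreover, $U_t=B_t(d_{\le s})+TB(d_{\le t})$ satisfies $\mathbb E^*[\Pi(d_{\le s})/U_t]\le2$.*

*Proof.* Fix $x$ of length $t$. Let $\mathcal F_x$ be generated by the corpus, the seed, and the next-token distributions at all prefixes other than $x$ and its extensions. Then $B(x')$ is $\mathcal F_x$-measurable for every $x'$ of length $t$.

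The run of the decoder up to its first visit to $x$ can be simulated from $\mathcal F_x$. So the event that $x$ is visited lies in $\mathcal F_x$. So does the event that $x$ is not visited and $o$ begins with a given prefix.

Given $\mathcal F_x$, the law of $W$ is invariant under relabelings of the subtree at $x$, and these act transitively on its leaves. Hence $\mathbb E[W(d)\mid\mathcal F_x]=W(x)k^{t-m}$ for each fixed $d$ extending $x$. By (1), every nonnegative $\mathcal F_x$-measurable $F$ satisfies
$$\mathbb E^*\big[F\,\mathbb I[d_{\le t}=x]\big]=\mathbb E[F\,B(x)].\tag{10}$$
In both applications below, we set $F=0$ when $N_x=0$.

Taking $F=\mathbb I[x\text{ is visited}]/B(x)$ and summing over $x$ proves (9).

If $s<t$, take $F=\mathbb I[x\text{ is not visited},\,o_{\le s}=x_{\le s}]/B_t(x_{\le s})$. Summing over $x$, grouped by $y=x_{\le s}$, gives
$$\mathbb E^*\,\frac{\mathbb I[d_{\le t}\text{ is not visited},\ o_{\le s}=d_{\le s}]}{B_t(d_{\le s})}\le\mathbb E\sum_y\mathbb I[o_{\le s}=y]\le1.$$
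If $s\ge t$, then $o_{\le s}=d_{\le s}$ already implies that $d_{\le t}$ is visited.

Together with (9), both cases give $\mathbb E^*\big[\mathbb I[o_{\le s}=d_{\le s}]/U_t\big]\le2$. The seed remains independent under $\mathbb P^*$, and averaging over it proves the last claim. ∎

The matching decoder $\Pi^T$ draws $T$ independent documents by constrained decoding. With probability $1/2$, it returns the first one. Otherwise, it selects one of the draws with probability proportional to $w(d)/Q(d)$. These weights are available from the draws themselves. The decoder has width $T$ and treats token names symmetrically, and $\Pi^1=Q$.

**Theorem B.2 (Best error of any decoder).** *Let $w$ be any relevance distribution, and let $1\le N<k^m$, $s\in[m]$ and $T\in\{1,2,\dots\}$.*

1. *Every decoder of width $T$ has $\bar R_s(\Pi)\ge\Gamma_{s,T}-3.5$.*
2. *$R_s(\Pi^T)\le\Gamma_{s,T}+3.8$.*

*Proof.* Let $Z'$ be the mass of the corpus documents other than $d$, and put $K_1=1+Z'/p$. Both parts use the immediate bounds
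$$P(d)\ge\hat P(d)/K_1,\qquad\mathbb E^*[K_1\mid W,d]\le2.\tag{11}$$

**Part 1.** Write $y=d_{\le s}$ and $\beta=\max\{W(y),T\hat Q(d)\}$, and define
$$K=\max\Big\{1,\frac{8P(y)}{U_r},\frac{8P(y)}{U_{r+1}}\Big\}.$$
Given $W$ and the corpus, $y\sim P_s$, so $\mathbb E^*[\Pi(y)/P(y)]\le1$. Bounding the maximum by a sum and using Lemma B.1,
$$\mathbb E^*[K\,\Pi(y)/P(y)]\le1+16+16=33.\tag{12}$$
By Jensen's inequality, $\bar R_s(\Pi)\ge\mathbb E^*\log K-\log33$.

Given $(W,d)$, choose $t\in\{r,r+1\}$ such that $\hat Q(d)=W(d_{\le t})/\min\{1,\lambda_t\}$. By (8),
$$\mathbb E^*[U_t\mid W,d]\le W(y)+3T\hat Q(d)\le4\beta.\tag{13}$$
Since $P(y)\ge P(d)$, (11), (13) and Jensen's inequality give
$$\mathbb E^*[\log K\mid W,d]\ge\log\frac{8\hat P(d)}{2\cdot4\beta}=\log\frac{\hat P(d)}\beta.$$
The left side is also nonnegative. Hence $\mathbb E^*\log K\ge\Gamma_{s,T}$. Since $\log33<3.5$, part 1 follows.

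**Part 2.** We now work with the fixed model $w$.

*One draw.* Let $\pi_t=w(d_t\mid d_{<t})$, and let $M_t'$ be the conditional mass of the other valid tokens at step $t$. Then
$$Q(d)=\prod_t\frac{\pi_t}{\pi_t+M_t'}.$$
Each denominator is at most 1. In particular, $Q(d_{\le s})\ge w(d_{\le s})$ for every $s$. Since $\hat Q(d)=w(d_{\le r})\min\{1,\pi_{r+1}/\lambda_{r+1}\}$, it follows that
$$\frac{\hat Q(d)}{Q(d)}\le K_2:=\Big(1+\frac{M_{r+1}'}{\lambda_{r+1}}\Big)\prod_{t=r+2}^m\Big(1+\frac{M_t'}{\pi_t}\Big).$$
Given $d$, the $M_t'$ depend on disjoint sets of documents, so they are independent. A union bound gives $\mathbb E^*[M_t'\mid d]\le(1-\pi_t)\lambda_t$.

Now average over $d_m,d_{m-1},\dots$ in turn, using $\mathbb E^*[(1-\pi_t)/\pi_t\mid d_{<t}]=k-1$. This yields
$$\mathbb E^*K_2\le2\prod_{t=r+2}^m\big(1+(k-1)\lambda_t\big)\le2e^{\lambda_{r+1}}\le2e,$$
where we used $(k-1)\lambda_t=\lambda_{t-1}-\lambda_t$.

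*Resampling.* Fix the corpus and let $\varrho=P/Q$, which has mean 1 under $Q$. Let $D_2,\dots,D_T$ be independent draws from $Q$. By symmetry and Jensen's inequality, resampling returns $d$ with probability
$$TQ(d)\,\mathbb E\frac{\varrho(d)}{\varrho(d)+\sum_{l=2}^T\varrho(D_l)}\ge\Big(\frac1{P(d)}+\frac1{TQ(d)}\Big)^{-1}.$$
Write $y=d_{\le s}$, $a=\hat P(d)$, $b=w(y)$ and $c=T\hat Q(d)$. The probability above is at least $\min\{a,c\}/(K_1+K_2)$. Since $Q(y)\ge b$ and $K_1+K_2\ge1$,
$$\Pi^T(y)\ge\frac{b+\min\{a,c\}}{2(K_1+K_2)}.$$

*The ground truth.* Let $S'$ be the mass of the corpus documents other than $d$ that extend $y$. Then $\mathbb E^*[S'/p\mid d]\le b$, and
$$P(y)=\frac{w(d)+S'}Z\le\Big(a+\frac{S'}p\Big)\max\Big\{1,\frac pZ\Big\}.$$
Also $\mathbb E^*\log_+(p/Z)=\mathbb E[(Z/p)\log_+(p/Z)]\le1/e$.

Combining these bounds with Jensen's inequality gives
$$R_s(\Pi^T)\le\mathbb E_{d\sim w}\log\frac{a+b}{b+\min\{a,c\}}+\frac1e+\log(4+4e).$$
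The ratio equals 1 if $a\le c$, and it is at most $1+a/\max\{b,c\}$ otherwise. So the expectation is at most $\Gamma_{s,T}+\log2$. Finally, $1/e+\log(8+8e)<3.8$. ∎

**Corollary B.3 (Unconditioned corpus).** *Let $\varepsilon=\max_dw(d)/p$, and set the divergence to zero on the empty corpus. Averaged over the relabeling and the original law of the corpus, every decoder of width $T$ satisfies*
$$\mathbb E\,\mathsf{KL}[P_s\|\Pi_s]\ge\frac{\Gamma_{s,T}}{1+\varepsilon+\sqrt\varepsilon}-5.$$

*Proof.* Use the notation of part 1, and put $\omega=\min\{1,p/Z\}$. Since the divergence is nonnegative, the left side is at least $\mathbb E^*[\omega\log(P(y)/\Pi(y))]$. By (11) and the definition of $K$,
$$\log\frac{P(y)}{\Pi(y)}\ge\log_+\frac{\hat P(d)}\beta-\log K_1-\log\Big(1+\frac{U_t}{8\beta}\Big)-\log\Big(1+\frac{K\Pi(y)}{P(y)}\Big).$$
The three subtracted terms are nonnegative. By (11)–(13), their means sum to at most $\log(2\cdot\frac32\cdot34)<5$.

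Given $(W,d)$, the variable $Z'/p$ has mean at most 1 and variance at most $\varepsilon$. So $1/\omega=\max\{1,Z/p\}$ has conditional mean at most $1+\varepsilon+\sqrt\varepsilon$. By Jensen's inequality, $\mathbb E^*[\omega\mid W,d]\ge1/(1+\varepsilon+\sqrt\varepsilon)$. Multiply the displayed inequality by $\omega\le1$ and take expectations. ∎

## Appendix C: Recall under constraints

Here a decoder may output a list. Every prefix of a listed document counts as visited.

**Theorem C.1 (Recall of any decoder).** *For every decoder of width $T$ and every $\varepsilon>0$, averaged over the relabeling,*
$$\mathbb P^*[d\text{ is listed}]\le\mathbb P_{d\sim w}[T\hat Q(d)>\varepsilon]+2\sqrt\varepsilon.$$
*In contrast, ranking the whole corpus by relevance puts $d$ strictly first with probability at least $\mathbb E_{d\sim w}(1-p/w(d))_+$.*

*Proof.* Partition the event $\{T\hat Q(d)\le\varepsilon\}$ into $E_r$ and $E_{r+1}$, according to the depth that attains the minimum in $\hat Q(d)$. These events depend only on $(W,d)$. By (8),
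$$\mathbb E^*\big[B(d_{\le t})\,\mathbb I[E_t]\big]\le\frac{2\varepsilon}T\,\mathbb P^*[E_t].$$
Cauchy–Schwarz and (9) then give
$$\mathbb P^*[E_t,\ d_{\le t}\text{ is visited}]\le\sqrt{2\varepsilon\,\mathbb P^*[E_t]}.$$
The two right sides sum to at most $2\sqrt\varepsilon$, which proves the first claim.

For the second claim, at most $1/w(d)$ other documents have weight at least $w(d)$. Each is sampled with probability $p$, so a union bound finishes the proof. ∎
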